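# Greedy Local Unlearning for Gaussian Processes: A Counterexample and the Exact Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Local unlearning removes training points from a Gaussian Process (GP) until the variance at chosen inputs is close to its prior value. Ziomek and Bogunovic state that, if variance reduction is submodular, greedy removal recovers a $1-\gamma$ fraction of the required variance within $s\log\frac1\gamma$ steps, where $s$ is the size of an optimal solution. We show that this theorem is *false*, even up to a constant factor, so it has no proof at full strength, simpler or otherwise. In its place we give a short, self-contained proof of the bound $\lceil s(1+\frac{s-1}{\sigma^2})\log\frac1\gamma\rceil$, where $\sigma^2$ is the noise variance and the prior variance is at most one. This bound needs no submodularity. The same proof gives the *exact* worst-case number of removals for every $s$, $\sigma^2$ and $\gamma$, and the worst case occurs on instances that satisfy the original assumption.

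## 1 Introduction

When the function modelled by a GP changes in part of its domain, old observations leave the model overconfident there. Ziomek and Bogunovic [1] propose to restore the uncertainty by deleting as few observations as possible. Their algorithm repeatedly deletes the point whose removal helps most. Their main result, Theorem 2.2 of [1], compares the number of deletions with the optimum, assuming that variance reduction is submodular.

That assumption points in the wrong direction. If adding observations has diminishing returns, then deleting them has increasing returns. Repeated measurements of one input cover for each other, so each looks unimportant to the greedy rule, even when deleting all of them would solve the problem.

In this paper we turn that observation into a counterexample, and we prove the best bound that can replace the theorem in terms of the optimum, the noise and the stopping threshold. The proof rests on one inequality, which says that observation noise limits how well measurements can cover for each other. It uses only Gaussian conditioning and elementary linear algebra, and invokes no result on submodular functions.

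**Related Work:** Showing that each greedy step closes a fixed fraction of the remaining gap is the classical method of Nemhauser, Wolsey and Fisher [2]. Bogunovic et al. [3] use it for truncated variances when points are added, and [1] follows their analysis. Das and Kempe [4] replace submodularity by a ratio between individual and joint gains, which they bound with eigenvalues. We follow that strategy; see also [5] for a covering version and [6] for reverse greedy algorithms. The closest result we know to our key inequality is that of Thiery and Ward [7]. They bound the sum of individual deletion losses in regression by a multiple of the joint loss, whereas we need the opposite direction.

Difficulties with greedy deletion have been noticed before. Hu et al. [8] show that duplicated samples have a joint influence exceeding the sum of their individual influences. Ye et al. [9] show that greedy sensor removal can be arbitrarily poor in Kalman filtering, and point to an earlier example in GP regression. Tailor et al. [10] use greedy GP deletion for a single target without a guarantee, noting that their criterion is not submodular. Wendl et al. [11] give a conditional guarantee for a different objective, in which the noise is refitted. Our counterexample combines duplicated points with the geometric weights familiar from bad examples for greedy set cover [12]. We know of no earlier correction of the theorem in [1], or determination of the algorithm's worst case.

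## 2 Guarantees for greedy unlearning

Let $f$ be a GP on $\mathcal X$ with kernel $k$. At each point $x$ of a finite dataset $\mathcal D$ we observe $y_x$, equal to $f(x)$ plus independent Gaussian noise of variance $\sigma^2>0$. Repeated measurements count as separate elements of $\mathcal D$. We normalise so that $k(x,x)\le1$ on $\mathcal D$, which only fixes the unit of variance.

For $A\subseteq\mathcal D$, let $\sigma_A^2(u)$ be the variance of $f(u)$ given $y_A$. The variance reduction
$$F_u(A)=\sigma^2_\emptyset(u)-\sigma_A^2(u)=\boldsymbol k_A(u)^T(K_A+\sigma^2I)^{-1}\boldsymbol k_A(u)$$
is nondecreasing in $A$. It is *submodular* if the increment $F_u(A\cup\{x\})-F_u(A)$, for $x\notin A$, is nonincreasing in $A$. It is *supermodular* if this increment is nondecreasing.

**Definition 2.1.** *Given a finite set of targets $\mathcal U\subseteq\mathcal X$ and a precision $\eta>0$, the loss of a retained set $A$ is*
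$$R(A)=\sum_{u\in\mathcal U}\max\{F_u(A)-\eta,\,0\}.$$
*An optimal solution $\mathcal S^\star$ is a smallest subset of $\mathcal D$ with $R(\mathcal D\setminus\mathcal S^\star)=0$. We write $s=|\mathcal S^\star|$.*

In the notation of [1], $R(A)=g_{A,\max}$ and $R(A)-R(A\setminus\{x\})=g_A(\{x\})$. Leaving out the matrix updates used to evaluate these quantities, their algorithm is the following.

---

**Algorithm 1** Greedy unlearning [1]

**Require:** $\mathcal D$, $\mathcal U$, $\eta$ and a threshold $\gamma\in(0,1)$

1. Set $A=\mathcal D$.
2. While $R(A)>\gamma R(\mathcal D)$, delete from $A$ a point $x$ minimising $R(A\setminus\{x\})$.
3. Return $\mathcal S_{\rm greedy}=\mathcal D\setminus A$.

---

Theorem 2.2 of [1] asserts that, when the functions $F_x$ are submodular,
$$|\mathcal S_{\rm greedy}|\le s\log\frac1\gamma. \tag{1}$$
As printed, that theorem stops at loss $\gamma R(\mathcal D\setminus\mathcal S^\star)$, which is zero. We use the threshold $\gamma R(\mathcal D)$ from the algorithm. A zero threshold can only make the run longer, so our counterexamples refute both readings.

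If $s=0$, nothing is deleted. For $s\ge1$, define
$$L=s\Big(1+\frac{s-1}{\sigma^2}\Big),\qquad N=\min\Big\{t\in\{1,2,\dots\}:\ \Big(1-\frac1L\Big)^t\le\gamma\Big\}.$$
The corrected guarantee is proved in Appendices B and C.

**Theorem 2.2.** *On every instance, submodular or not, and with any tie-breaking,*
$$|\mathcal S_{\rm greedy}|\le N\le\Big\lceil L\log\frac1\gamma\Big\rceil .$$

For $s=1$ this gives $N=1$, which is exact. For larger $s$, the next result, proved in Section 3, shows that assuming submodularity does not save even one deletion.

**Theorem 2.3.** *For every integer $s\ge2$, every $\sigma^2>0$ and every $\gamma\in(0,1)$, there is an instance with $|\mathcal S^\star|=s$ in which $F_x$ is submodular for all $x\in\mathcal X$ and*
$$|\mathcal S_{\rm greedy}|=N\ge(L-1)\log\frac1\gamma .$$

For example, take $s=2$, $\sigma^2=0.01$ and $\gamma=\frac12$. Bound (1) promises fewer than two deletions, while the algorithm makes $N=140$. Since $L\to\infty$ as $\sigma^2\to0$, no bound depending only on $s$ and $\gamma$ can hold. Appendix D locates the error in the original proof and gives a hypothesis under which (1) holds after rounding up.

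## 3 Counterexamples

Fix $s\ge2$, $\sigma^2$ and $\gamma$. Observing a standard Gaussian variable $m$ times reduces its variance by $h(m)=m/(m+\sigma^2)$, a concave function of $m$. Set
$$q=\frac{h(s-1)}{h(s)}=1-\frac1L\in(0,1).$$
Since $q^{N-1}>\gamma\ge q^N$, we can fix an integer $n>\max\{s,N\}$ so large that
$$\frac{q^{N-1}-q^n}{1-q^n}>\gamma>\frac{q^N-q^n}{1-q^n}. \tag{2}$$

### 3.1 Linear kernel

*Proof of Theorem 2.3.* Take $k(x,x')=x^Tx'$ on $\mathbb R^{n+1}$, with standard basis $e_0,\dots,e_n$. Let $\mathcal D$ consist of $s$ copies of $e_0$ and one copy of each of $e_1,\dots,e_n$. The variables $f(e_i)$ are independent standard Gaussians and $f(x)=\sum_i x_if(e_i)$. Hence, if $A\subseteq\mathcal D$ contains $m$ copies of $e_0$,
$$F_x(A)=x_0^2\,h(m)+h(1)\sum_{i\ge1:\ e_i\in A}x_i^2 .$$
This is submodular for every $x$, because $h$ is concave.

Choose $\eta=h(1)$ and the targets $u_i=e_i+\sqrt{q^i/s}\;e_0$ for $1\le i\le n$. If $e_i\notin A$, then $F_{u_i}(A)=q^ih(m)/s\le\eta$, since $h(m)\le s\,h(1)$. If $e_i\in A$, then $F_{u_i}(A)=\eta+q^ih(m)/s$. Therefore
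$$R(A)=\frac{h(m)}{s}\sum_{i\ge1:\ e_i\in A}q^i. \tag{3}$$
The loss vanishes exactly when all $s$ copies of $e_0$, or all $n>s$ other points, have been deleted. Thus $|\mathcal S^\star|=s$.

Suppose the algorithm has deleted exactly $e_1,\dots,e_t$, where $0\le t<n$. In units of $h(s)/s$, deleting a remaining $e_i$ with $i\ge1$ gains $q^i$. Deleting a copy of $e_0$ gains only
$$(1-q)\sum_{i=t+1}^nq^i=q^{t+1}-q^{n+1}.$$
So $e_{t+1}$ is the unique greedy choice. By induction, the fraction of the loss left after $t$ steps is $(q^t-q^n)/(1-q^n)$, and by (2) the algorithm stops after exactly $N$ steps. Finally,
$$\log\frac1\gamma\le N\log\frac1q=N\log\Big(1+\frac1{L-1}\Big)\le\frac N{L-1}.\qquad\square$$

### 3.2 RBF kernel

The example above uses repeated inputs, and its submodularity concerns subsets of $\mathcal D$. One might hope to rescue (1) with distinct inputs, or with the stronger assumption of [3], which asks for submodularity over observations anywhere in the domain, after any earlier observations. Neither helps. In Appendix A we obtain the same count $N$ with the RBF kernel on a finite domain, distinct training inputs, and that stronger assumption.

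## 4 Conclusions

The guarantee (1) does not hold under submodularity of variance reduction. With or without that assumption, the worst-case number of greedy deletions is exactly $N$. This is a worst-case statement and does not contradict the experiments or the reverse update equations of [1]. Our lower bound concerns only the greedy rule, and we leave open how much an efficient algorithm could gain by deleting groups of points.

## A Details of the RBF example

Keep $h$, $q$ and $n$ from Section 3, and let $\epsilon\in(0,1)$. Define positive numbers $\alpha_j$ by $\alpha_j^2=\epsilon q^j$ for $1\le j\le n$ and $\alpha_j^2=1-\epsilon$ for $n<j\le n+s$. Put
$$x_j=\sqrt{\log(1/\alpha_j^2)}\;e_j\in\mathbb R^{n+s},\qquad \mathcal X=\mathcal D=\{x_1,\dots,x_{n+s}\},\qquad \mathcal U=\{x_1,\dots,x_n\}.$$
The kernel $k(x,x')=e^{-\|x-x'\|^2/2}$ has matrix $K=\operatorname{diag}(1-\alpha_j^2)+\alpha\alpha^T$ on these points.

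**Submodularity.** We use the known link between submodularity and precision matrices with nonpositive off-diagonal entries (compare [13]), and include the argument. By the Sherman–Morrison formula, $K^{-1}$ has this sign pattern. So does the positive definite matrix $P=K^{-1}+\operatorname{diag}(\tau)$, for every vector $\tau\ge0$. For $c>\lambda_{\max}(P)$, the expansion
$$\Sigma:=P^{-1}=c^{-1}\sum_{r\ge0}(I-P/c)^r$$
shows that $\Sigma$ is entrywise nonnegative. Thus, for all $i,j,\ell$,
$$\frac{\partial^2\Sigma_{\ell\ell}}{\partial\tau_i\,\partial\tau_j}=2\,\Sigma_{\ell i}\Sigma_{ij}\Sigma_{j\ell}\ge0 .$$
When each $x_j$ has been observed $\sigma^2\tau_j$ times, $\Sigma$ is the posterior covariance. Integrating the inequality shows that the variance removed by one more observation is nonincreasing in all observation counts. This is submodularity at every query point, after any earlier observations, with repetitions allowed.

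**The loss.** Let $A\subseteq\mathcal D$ contain $m$ of the last $s$ points, and let $\epsilon\to0$. Then $\alpha_A$ tends to the indicator of those $m$ points, and $K_A$ tends to the direct sum of an identity matrix and the $m\times m$ all-ones matrix. For a target $x_i\notin A$, this gives
$$F_{x_i}(A)=\epsilon q^i\,\alpha_A^T(K_A+\sigma^2I)^{-1}\alpha_A=\epsilon q^ih(m)+o(\epsilon).$$
Observing $x_i$ itself changes a variance reduction $z$ at $x_i$ into
$$1-\frac{\sigma^2(1-z)}{\sigma^2+1-z}=h(1)+az+O(z^2),\qquad a=\frac{\sigma^4}{(1+\sigma^2)^2}.$$
Hence a target $x_i\in A$ has $F_{x_i}(A)=h(1)+a\epsilon q^ih(m)+o(\epsilon)$.

Choose $\eta=\max_{i\le n}F_{x_i}(\mathcal U)=h(1)+o(\epsilon)$. Then $R(\mathcal U)=0$ exactly, so $s$ deletions suffice. For small $\epsilon$, targets outside $A$ contribute nothing to the loss, and so
$$\frac{R(A)}{a\epsilon}\longrightarrow h(m)\sum_{i\le n:\ x_i\in A}q^i .$$
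This is a constant multiple of (3). In Section 3.1, the greedy choices, the stopping time and the insufficiency of fewer than $s$ deletions all follow from finitely many strict inequalities. These persist for small $\epsilon$, giving $|\mathcal S^\star|=s$ and $|\mathcal S_{\rm greedy}|=N$. $\square$

## B Derivation of the deletion inequality

**Lemma B.1.** *Let $\emptyset\ne B\subseteq A\subseteq\mathcal D$ and $u\in\mathcal X$, and put $d_x=F_u(A)-F_u(A\setminus\{x\})$. Then*
$$F_u(A)-F_u(A\setminus B)\le\Big(1+\frac{|B|-1}{\sigma^2}\Big)\sum_{x\in B}d_x. \tag{4}$$

*Proof.* Condition on $y_{A\setminus B}$ throughout. The covariance of $y_B$ is then $M=\sigma^2I+C$, where $C\succeq0$ has diagonal entries at most one. Write $f(u)=w^Ty_B+\xi$ with $\xi$ independent of $y_B$. Taking variances,
$$F_u(A)-F_u(A\setminus B)=w^TMw,\qquad d_x=w_x^2\operatorname{Var}(y_x\mid y_{B\setminus\{x\}})=\frac{w_x^2}{(M^{-1})_{xx}}.$$
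Let $b$ be a top eigenvector of $C$, scaled so that $\|b\|^2=\lambda_{\max}(C)$, with $b=0$ if $C=0$. Then $bb^T\preceq C$, so every $b_z^2\le1$. Put $\lambda=\lambda_{\max}(M)=\sigma^2+\|b\|^2$. Inversion reverses the order of positive definite matrices, so
$$(M^{-1})_{xx}\le\big((\sigma^2I+bb^T)^{-1}\big)_{xx}=\frac{\sigma^2+\sum_{z\ne x}b_z^2}{\sigma^2\lambda}\le\frac1\lambda\Big(1+\frac{|B|-1}{\sigma^2}\Big).$$
Substituting this into $w^TMw\le\lambda\sum_xw_x^2=\lambda\sum_x(M^{-1})_{xx}\,d_x$ gives (4). $\square$

## C Proof of Theorem 2.2

*Proof.* Put $\rho=1+(s-1)/\sigma^2$, so that $L=\rho s$. Let $A$ be the retained set at the start of an iteration, and let $B=A\cap\mathcal S^\star$. Since $A\setminus B\subseteq\mathcal D\setminus\mathcal S^\star$, every target satisfies $F_u(A\setminus B)\le\eta$. In particular $B\neq\emptyset$, because $R(A)>0$.

Fix a target $u$, and let $r=\max\{F_u(A)-\eta,0\}$ be its contribution to the loss. Lemma B.1 gives $r\le\rho\sum_{x\in B}d_x$. It follows that
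$$r\le\rho\sum_{x\in B}\min\{r,d_x\},$$
since either some term equals $r$ or no term is truncated. Deleting $x$ lowers the contribution of $u$ by exactly $\min\{r,d_x\}$. Summing over targets, we obtain
$$R(A)\le\rho\sum_{x\in B}\big(R(A)-R(A\setminus\{x\})\big)\le L\max_{x\in A}\big(R(A)-R(A\setminus\{x\})\big).$$
Each greedy step therefore multiplies the loss by at most $1-1/L$, and the algorithm stops within $N$ steps. Finally, $1-1/L\le e^{-1/L}$ gives $N\le\lceil L\log\frac1\gamma\rceil$. $\square$

## D The error in the original proof

Appendix C of [1] claims that submodularity of $F$ implies submodularity of $G(S')=-F(\mathcal D\setminus S')$. Its calculation uses both $Y'\subset S'$ and $Y\subset S$, while its equalities require
$$S=\mathcal D\setminus(S'\cup\{x\}),\qquad Y=\mathcal D\setminus(Y'\cup\{x\}).$$
Taking complements reverses inclusion, so $Y'\subset S'$ actually gives $S\subset Y$. The calculation thus shows that $G$ is *supermodular*. For instance, take two measurements at $u$ with $k(u,u)=\sigma^2=1$. Deleting them in turn raises the variance from $\frac13$ to $\frac12$ and then to $1$, so the second gain is three times the first.

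Submodularity of $G$ is equivalent to supermodularity of $F$. If we assume this instead for every target, then deleting the points of $B$ one at a time gives (4) with factor one. Appendix C with $\rho=1$ then yields
$$|\mathcal S_{\rm greedy}|\le\Big\lceil s\log\frac1\gamma\Big\rceil .$$
The ceiling is necessary even then: for $s=1$ and $\gamma=\frac12$ one deletion is needed, whereas $\log2<1$.
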